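# Nonlinear Transversality of Lipschitz Manifolds: The Critical Order for Dual Necessary Conditions in Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong and Kruger proved dual necessary conditions for nonlinear transversality under convexity assumptions on the sets and the gauge. We examine what remains of these conditions for two Lipschitz manifolds in $\mathbb R^d$, one of which has codimension two. If the manifolds are Hölder transversal of order $q>1/2$, there are pairs of points at which they have tangent spaces and no common nonzero normal. In contrast, we construct two four-dimensional Lipschitz manifolds in $\mathbb R^6$ which are transversal of every order $q<1/2$ and have a common nonzero normal at every pair of points with tangent spaces. The underlying result concerns Lipschitz mappings from a ball of $\mathbb R^n$ to $\mathbb R^m$, $m\ge2$, whose derivative has rank at most one almost everywhere. Such a mapping can be open if and only if $n\ge m+2$, and then the supremum of the possible Hölder orders of openness is $1/2$. The order $q=1/2$ itself is not settled.

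*Keywords:* transversality, Hölder regularity, normal cone, Lipschitz manifold, open mapping, metric tree.

## 1. Introduction

This paper is concerned with transversality of sets, that is, with the stability of their intersection under small translations, and with the restrictions it imposes on their normal cones. Such restrictions serve as qualification conditions throughout variational analysis [6, 9, 11].

Let $\mathcal C$ be the family of *gauges*, the increasing homeomorphisms of $\mathbb R_+$. We use the following property from [2, 3].

**Definition 1.1.** Let $\Omega_1,\Omega_2\subset\mathbb R^d$, $\bar x\in\Omega_1\cap\Omega_2$ and $\varphi\in\mathcal C$. The pair $\{\Omega_1,\Omega_2\}$ is *$\varphi$-transversal* at $\bar x$ if, for some $\delta_1,\delta_2>0$,
$$(\Omega_1-\omega_1-x_1)\cap(\Omega_2-\omega_2-x_2)\cap B_\rho(0)\ne\emptyset$$
whenever $0<\rho<\delta_1$, $\omega_i\in\Omega_i\cap B_{\delta_2}(\bar x)$ and $\varphi(\|x_i\|)<\rho$ $(i=1,2)$.

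When $\varphi$ is a multiple of $t^q$, one speaks of transversality *of order $q$* [10].

Cuong and Kruger [2, Theorem 4.19] obtained a quantitative dual necessary condition for this property. They assume that the sets are convex and that $\varphi$ is convex and differentiable with $\varphi'_+(0)>0$. Their condition implies that
$$N_{\Omega_1}(\omega_1)\cap\big(-N_{\Omega_2}(\omega_2)\big)=\{0\}\tag{1}$$
for all $\omega_i\in\Omega_i$ near $\bar x$. A convex gauge is $O(t)$ at zero, and for such gauges (1) is known to hold for arbitrary closed sets; see [9, Theorem 1].

For other gauges, (1) can fail at some points. The curve $y=x^3$ and the $x$-axis are transversal of order $1/3$ and have a common normal at the origin. Still, (1) holds whenever $\omega_1\neq0$. This suggests asking for the weakest form of the necessary condition: *must (1) hold for at least one pair of points?*

We study this question for Lipschitz manifolds, which have tangent spaces almost everywhere. Only points with tangent spaces are counted, because elsewhere the Fréchet normal cone may be $\{0\}$ and (1) may be vacuous. Suppose that $\Omega_2$ has codimension two, which is the first nontrivial case.

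* The answer is positive if $\dim\Omega_1\le3$, or if
$$\int_0^1\Big(\frac{\varphi(t)}{t}\Big)^2dt<\infty\tag{2}$$
(Theorem 4.3). Condition (2) covers all orders $q>1/2$.
* For each value $\dim\Omega_1\ge4$, there is a counterexample with a gauge given for small $t$ by
$$\varphi_C(t):=\sqrt t\,\exp\big(C\sqrt{\ln(1/t)}\big)\tag{3}$$
(Theorem 5.1). This one example covers all orders $q<1/2$.

Both theorems are proved in every codimension $m\ge2$. There they determine whether $m-1$ independent common normals can be present at all pairs of points.

The closest earlier constructions come from geometric analysis. Kaufman [8] found a $C^1$ mapping of a cube onto a square with derivative of rank at most one. By the rank theorem, no such $C^1$ mapping is open. Within the theory of nonlinear quotients begun in [1], Johnson, Lindenstrauss, Preiss and Schechtman [7] constructed linearly open Lipschitz mappings between Banach spaces which factor through metric trees. Their domains contain $\ell_1$. In finite dimensions, linear openness makes every derivative surjective. The idea of filling a region by means of a tree is taken from [7, 8]. To our knowledge, neither an open finite-dimensional example nor the threshold $1/2$ has been found before. The positive results use the factorization theorem of Esmayli and Hajłasz [4], which builds on work of Wenger and Young [12].

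Section 2 fixes notation and quotes the factorization theorem. Section 3 relates transversality of manifolds to openness of mappings. The dual necessary conditions are proved in Section 4, and the example is constructed in Section 5. Section 6 restates the results for transversality of a mapping to a set.

## 2. Notation and preliminaries

All spaces carry the maximum norm, $B_\delta(x)$ is an open ball, $d(x,\Omega)$ is the distance from a point to a set, and $s_+:=\max\{s,0\}$. A change of norm or of linear coordinates replaces $\varphi(t)$ by $c\varphi(ct)$ for some $c>0$. This affects neither (2) nor, up to the value of $C$, the bound (3). Only the values of a gauge near zero matter. Rademacher's theorem and the area formula can be found in [5].

The symbols $T_\Omega(\omega)$ and $N_\Omega(\omega)$ denote the contingent cone and its polar, the Fréchet normal cone. The limiting normal cone consists of limits of Fréchet normals at nearby points, and is contained in the Clarke normal cone [11].

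A set $\Omega\subset\mathbb R^d$ is an *$n$-dimensional Lipschitz manifold near $\bar x$* if, in some linear coordinates, it coincides near $\bar x$ with the graph of a Lipschitz mapping $f:\mathbb R^n\to\mathbb R^{d-n}$. Different manifolds may use different coordinates. A point $\omega=(x,f(x))$ is *regular* if $f$ is differentiable at $x$. In that case $T_\Omega(\omega)=\operatorname{gph}Df(x)$ and $N_\Omega(\omega)=T_\Omega(\omega)^\perp$. Measure on $\Omega$ means Lebesgue measure in the variable $x$.

For regular points of two manifolds, put
$$\nu(\omega_1,\omega_2):=\dim\big(N_{\Omega_1}(\omega_1)\cap N_{\Omega_2}(\omega_2)\big).$$
Thus (1) means that $\nu(\omega_1,\omega_2)=0$.

A *metric tree* is a geodesic metric space in which any two distinct points are joined by a unique arc. We need three standard facts about a metric tree $\mathcal T$ and a nonempty compact connected set $\Sigma\subset\mathcal T$.

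* A connected subset of $\mathcal T$ contains the arc between any two of its points.
* The nearest point retraction onto $\Sigma$ is continuous, and is locally constant outside $\Sigma$.
* Each component of $\mathcal T\setminus\Sigma$ is open and has exactly one boundary point.

**Lemma 2.1** ([4, Theorem 1.9]). *Let $Q\subset\mathbb R^n$ be a closed cube and let $F:Q\to\mathbb R^m$ be Lipschitz with $\operatorname{rank}DF\le1$ almost everywhere. Then $F=H\circ G$ for some metric tree $\mathcal T$ and Lipschitz mappings $G:Q\to\mathcal T$ and $H:\mathcal T\to\mathbb R^m$.*

## 3. Transversality properties of Lipschitz manifolds

**Definition 3.1.** A mapping $F:\mathbb R^n\to\mathbb R^m$ is *$\varphi$-open near $\bar x$* if there is a $\delta>0$ such that, for all $x\in B_\delta(\bar x)$ and $\|v\|<\delta$, some $x'$ satisfies
$$F(x')=F(x)+v,\qquad\|x'-x\|\le\varphi(\|v\|).$$

Such a mapping is open on $B_\delta(\bar x)$.

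Let $\Omega_1,\Omega_2$ be Lipschitz manifolds near their common point $\bar x=0$, with $\dim\Omega_1=n$ and $\operatorname{codim}\Omega_2=m$. Choose coordinates in which $\Omega_2$ is locally the graph of a Lipschitz mapping $g:\mathbb R^{d-m}\to\mathbb R^m$. Let $j=(j_1,j_2):\mathbb R^n\to\mathbb R^{d-m}\times\mathbb R^m$, with $j(0)=0$, be the bi-Lipschitz parametrization given by the graph representation of $\Omega_1$. For $a\in\mathbb R^{d-m}$, set
$$F_a(x):=j_2(x)-g(j_1(x)+a),$$
and associate with $(x,a)$ the points
$$\omega_1:=j(x),\qquad\omega_2:=\big(j_1(x)+a,\ g(j_1(x)+a)\big).\tag{4}$$
If both points are regular, $DF_a(x)$ is the composition of $Dj(x)$ with a surjection whose kernel is $T_{\Omega_2}(\omega_2)$. Hence
$$\nu(\omega_1,\omega_2)=m-\operatorname{rank}DF_a(x).\tag{5}$$

**Proposition 3.2.**

(i) *If $\{\Omega_1,\Omega_2\}$ is $\varphi$-transversal at $0$, then there is a $c>0$ such that $F_a$ is $\tilde\varphi$-open near $0$ for all small $a$, where $\tilde\varphi(t):=c(\varphi(t)+t)$.*

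(ii) *If $F:\mathbb R^n\to\mathbb R^m$ is $\varphi$-open near $0$ and $F(0)=0$, then $\{\operatorname{gph}F,\ \mathbb R^n\times\{0\}\}$ is $\tilde\varphi$-transversal at $0$, where $\tilde\varphi(t):=\varphi(2t)+t$.*

**Proof.** (i) Let $x$, $a$ and $v\ne0$ be small. Apply Definition 1.1 to the points (4) with $x_1=(0,v)$, $x_2=0$ and $\rho=2\varphi(\|v\|)$. We obtain $z=(z_1,z_2)$ and $x'$ such that
$$\|z\|<\rho,\qquad j(x')=j(x)+(0,v)+z,\qquad\omega_2+z\in\operatorname{gph}g.$$
The last relation says that $g(j_1(x')+a)=g(j_1(x)+a)+z_2$. Thus $F_a(x')=F_a(x)+v$. The bound on $\|x'-x\|$ follows because $j$ is bi-Lipschitz.

(ii) Let $\omega_1=(x,F(x))$ be near $0$, let $x_i=(u_i,v_i)$, and let $\varepsilon:=\max\|x_i\|$ be small. Choose $x'$ with $F(x')=F(x)+v_1-v_2$ and $\|x'-x\|\le\varphi(2\varepsilon)$. The point $(x'-x-u_1,-v_2)$ belongs to both translated sets and has norm at most $\tilde\varphi(\varepsilon)$. □

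## 4. Dual necessary conditions

In this section, $m\ge2$.

### 4.1. Open mappings

**Proposition 4.1.** *Let $F:\mathbb R^n\to\mathbb R^m$ be Lipschitz and $\varphi$-open near $\bar x$, where $\varphi$ satisfies (2). Then $\operatorname{rank}DF\ge2$ on a subset of positive measure of every neighborhood of $\bar x$.*

**Proof.** Suppose that $\operatorname{rank}DF\le1$ almost everywhere on $Q:=\operatorname{cl}B_{2R}(\bar x)$, where $2R<\delta$ and $\delta$ is as in Definition 3.1. Write $F=H\circ G$ as in Lemma 2.1. Let $L$ be a Lipschitz constant of $F$, and put $\psi:=\varphi^{-1}$. We show that $Q$ contains infinitely many disjoint balls of one fixed radius, which is impossible.

For large $i$ we have $1/\psi(2^{-i})=1+\int_{\psi(2^{-i})}^1t^{-2}dt$. Also, $\sum_{i:\,2^{-i}\le\varphi(t)}4^{-i}\le\frac43\varphi(t)^2$. Hence (2) gives $\sum_{i\ge1}4^{-i}/\psi(2^{-i})<\infty$. Fix $i_0$ such that $\psi(2^{-i_0})<\delta$ and
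$$\sum_{i>i_0}2^{-i}\Big(1+\frac{L2^{-i}}{\psi(2^{-i})}\Big)<\frac R2.\tag{6}$$

The set $G(B_{R/2}(\bar x))$ is connected and is not a singleton, so it contains a nondegenerate arc $\Sigma$. Let $P$ be the nearest point retraction onto $\Sigma$. Take an open subarc $I$ with endpoints $z_1,z_2$, and put $W:=G^{-1}(P^{-1}(I))$. This set is open in $Q$ and meets $B_{R/2}(\bar x)$.

The boundary of $P^{-1}(I)$ is contained in $\{z_1,z_2\}$. Therefore the function
$$f(x):=d(F(x),S),\qquad S:=[H(z_1),H(z_2)]\subset\mathbb R^m,$$
vanishes on the boundary of $W$ relative to $Q$. Since $f$ is $L$-Lipschitz and $Q$ is convex,
$$x\in W,\quad x'\in Q,\quad L\|x'-x\|<f(x)\quad\Longrightarrow\quad x'\in W.\tag{7}$$

The segment $S$ has empty interior and $F$ is open, so there is an $x\in W\cap B_{R/2}(\bar x)$ with $f(x)>0$. Starting there, repeat the following step as long as $f(x)\le L2^{-i_0}$.

Choose $i>i_0$ with $L2^{-i}<f(x)\le L2^{-i+1}$. Let $y$ be a point of $S$ nearest to $F(x)$, and let $v$ be the positive multiple of $F(x)-y$ with norm $\psi(2^{-i})$. Replace $x$ by a point $x'$ with $F(x')=F(x)+v$ and $\|x'-x\|\le2^{-i}$.

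Convexity of $d(\cdot,S)$ gives $f(x')\ge f(x)+\psi(2^{-i})$. Thus the index $i$ never increases, and each value of $i$ is used at most $1+L2^{-i}/\psi(2^{-i})$ times. By (6), all the points stay in $B_R(\bar x)$. By (7), they stay in $W$.

The process stops at a point with $f>L2^{-i_0}$. Since $2^{-i_0}<R/2$, (7) shows that $W$ contains a ball of radius $2^{-i_0}$. This radius does not depend on $I$, and disjoint subarcs give disjoint sets $W$. □

**Proposition 4.2.** *Let $n\le m+1$, and let $F$ be an open Lipschitz mapping from a ball of $\mathbb R^n$ to $\mathbb R^m$. Then $\operatorname{rank}DF\ge2$ on a set of positive measure.*

**Proof.** The range of $F$ has positive measure, so $n\ge m\ge2$. Suppose that $\operatorname{rank}DF\le1$ almost everywhere. By Fubini's theorem, there is a closed cube $Q$ in the domain such that this also holds at almost every point of each face. Write $F=H\circ G$ on $Q$ as in Lemma 2.1.

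The set $\Sigma:=G(\operatorname{bd}Q)$ is compact and connected. Suppose that $G(Q)$ meets a component $O$ of $\mathcal T\setminus\Sigma$, and let $z$ be the boundary point of $O$. Then $W:=G^{-1}(O)$ is a nonempty open subset of $\operatorname{int}Q$, and $F=H(z)$ on $\operatorname{bd}W$. Hence $\|F-H(z)\|$ attains its maximum over $\operatorname{cl}W$ at a point of $W$. This contradicts openness.

It follows that $F(Q)=F(\operatorname{bd}Q)$. This set is null in $\mathbb R^m$: by dimension if $n-1<m$, and by the area formula if $n-1=m$. This again contradicts openness. □

### 4.2. Transversality

**Theorem 4.3.** *Let $\Omega_1,\Omega_2\subset\mathbb R^d$ be Lipschitz manifolds near $\bar x\in\Omega_1\cap\Omega_2$, with $\dim\Omega_1=n$ and $\operatorname{codim}\Omega_2=m\ge2$. Suppose that $\{\Omega_1,\Omega_2\}$ is $\varphi$-transversal at $\bar x$, and that either (2) holds or $n\le m+1$. Then, in every neighborhood of $\bar x$, the pairs of regular points with*
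$$\nu(\omega_1,\omega_2)\le m-2$$
*form a set of positive measure. If $m=2$, these pairs satisfy (1).*

**Proof.** Use the notation of Section 3. The gauge $c(\varphi(t)+t)$ satisfies (2) whenever $\varphi$ does. By Propositions 3.2(i), 4.1 and 4.2, for each small $a$ we have $\operatorname{rank}DF_a\ge2$ on a subset of positive measure of every neighborhood of $0$.

The transformation $(x,a)\mapsto(x,j_1(x)+a)$ preserves measure. In particular, both points in (4) are regular for almost all small $(x,a)$. The assertion now follows from (5) and Fubini's theorem. □

**Remark 4.4.** (1) For any gauge and any $m\ge1$, the mappings $F_a$ are nonconstant near $0$. Hence $\nu\le m-1$ on a set of positive measure. This answers the question of Section 1 positively in codimension one.

(2) If both manifolds are $C^1$, then (1) holds at some pairs near $\bar x$ for any gauge and any $m$. Indeed, at a point where $\operatorname{rank}DF_0$ is locally maximal, the rank theorem and openness force this rank to be $m$.

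## 5. Sharpness of the dual necessary conditions

**Theorem 5.1.** *Let $m\ge2$ and $n\ge m+2$. There exist $C>0$ and a Lipschitz mapping $F:\mathbb R^n\to\mathbb R^m$ with $F(0)=0$ such that:*

(i) *$F$ is $\varphi_C$-open near $0$;*

(ii) *$\operatorname{rank}DF(x)\le1$ wherever $DF(x)$ exists;*

(iii) *the sets $\Omega_1:=\operatorname{gph}F$ and $\Omega_2:=\mathbb R^n\times\{0\}$ are $\varphi_C$-transversal at $0$, and hence transversal of every order $q<1/2$;*

(iv) *$\nu(\omega_1,\omega_2)\ge m-1$ for all regular points $\omega_i\in\Omega_i$. At every pair of points, regular or not, the two limiting normal cones contain a common subspace of dimension $m-1$.*

By Remark 4.4, one cannot replace $m-1$ by $m$, or Lipschitz by $C^1$.

The mapping will depend on variables $(u,\xi,t)\in\mathbb R\times\mathbb R^m\times\mathbb R$. For fixed $(\xi,t)$, the curve $u\mapsto F(u,\xi,t)$ walks around a tree of segments parallel to the axes. The variable $\xi$ switches branches on and off, so that few are present at once and the walk remains Lipschitz. The variable $t$ makes the branches grow, which prevents their tips from obstructing openness.

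### 5.1. Branches

Put $k_0:=m^2+m+2\ge8$ and
$$a_k:=10^{-k^2},\qquad\eta_k:=10^{-k},\qquad r_k:=a_k/\eta_k,\qquad h_k:=a_{k+m-1}.$$
Extend the standard basis of $\mathbb R^m$ periodically by $e_{k+m}=e_k$.

For $k\ge k_0$, a *$k$-tile* is a closed cell of the grid $10r_k\mathbb Z^m$. A *$k$-color* is an element of $\{-1,1\}\times(h_k\mathbb Z/r_k\mathbb Z)$. There are $2\cdot10^{(2m-1)k+(m-1)^2}$ colors. A cell of the grid $r_{k-1}\mathbb Z^m$ consists of $10^{m(2k-3)}$ tiles, which is a larger number since $k\ge k_0$. We can therefore color the $k$-tiles so that each such cell contains all colors. Then
$$\text{every closed axis-parallel cube of side }2r_{k-1}\text{ contains a }k\text{-tile of each color.}\tag{8}$$

Fix an integer $K\ge k_0$. We define a finite family of *branches*. Each branch $b$ has a generation $k(b)$, a direction $d_b$, an interval $I_b$, and closed cubes $D_b(s)\subset\mathbb R^m$ for $s\in I_b$.

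The *root* $o$ has $k(o)=0$, $d_o=e_1$, $I_o=[0,1]$ and $D_o(s)=[0,1]^m$. A branch $b$ has one *child* $c$ for each triple $(l,\sigma,Q)$ such that

* $\max\{k(b)+1,k_0\}\le l\le K$;
* $\sigma\in h_l\mathbb Z\cap I_b$;
* $Q\subset D_b(\sigma)$ is an $l$-tile of color $(\epsilon,\ \sigma\bmod r_l)$ for some sign $\epsilon$.

For this child, set
$$k(c):=l,\qquad\sigma_c:=\sigma,\qquad Q_c:=Q,\qquad d_c:=\epsilon e_l,\qquad I_c:=[0,3a_l].$$
Let $D_c(s)$ be the cube concentric with $Q_c$ with half-side $5r_l-s/\eta_l$. Its side is at least $4r_l$.

A *site* is a pair $(b,s)$ with $s\in I_b$. It determines the chain of ancestors $o=b_0,\dots,b_M=b$, and the numbers $s_i:=\sigma_{b_{i+1}}$ for $i<M$ and $s_M:=s$. Its *value* is
$$\pi(b,s):=\sum_{i=0}^Ms_id_{b_i}.$$
Its *digits* $\zeta_k$, $k\ge k_0$, are defined by $\zeta_k:=s_i$ if $k=k(b_i)$, and $\zeta_k:=0$ if the chain has no branch of generation $k$. Put
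$$T_k:=\zeta_k+\zeta_{k+m}+\zeta_{k+2m}+\cdots,$$
$$\beta:=\max_{k\ge k_0}\frac{T_k}{a_k},\qquad\lambda:=\sum_{k\ge k_0}\frac{\zeta_k}{\eta_k},\qquad\tau(b,s):=\beta+\lambda.$$
Note that $\lambda\le3\sum_{k\ge k_0}r_k<1/2$.

Let $\Pi:=[0,1]^m\times[2,3]$. The site $(b,s)$ is *present* at $p=(\xi,t)\in\Pi$ if
$$\xi\in D_b(s)\quad\text{and}\quad\tau(b,s)\le t.$$
Presence of $(b,s)$ implies presence of $(b,s')$ for $0\le s'\le s$. If $c$ is a child of $b$, presence of $(c,0)$ implies presence of $(b,\sigma_c)$.

Let $\ell_b(p)$ be the largest $s$ for which $(b,s)$ is present at $p$, or $0$ if there is none. Then $\ell_o\equiv1$. For $k=k(b)\ge k_0$,
$$\ell_b(\xi,t)=\min\{\eta_k\,d(\xi,\mathbb R^m\setminus Q_b),\ \theta_b(t)\},$$
where $\theta_b(t):=\max(\{0\}\cup\{s\in I_b:\tau(b,s)\le t\})$. The function $s\mapsto\tau(b,s)-s/\eta_k$ is continuous and nondecreasing, so $\theta_b$ is $\eta_k$-Lipschitz. Consequently,
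$$0\le\ell_b\le3a_k,\qquad\ell_b\text{ is }\eta_k\text{-Lipschitz on }\Pi.\tag{9}$$

### 5.2. Parametrization

The walk will use a parameter interval of length $2L_c(p)$ to visit a child $c$ and return. It makes up for this delay by moving slightly faster along the next piece of the parent. By downward induction on the generation, define
$$w_c(s,p):=2L_c(p)\Big(1-\frac{|s-\sigma_c|}{r_{k(c)}}\Big)_+,$$
$$V_b(s,p):=s+\sum_{c:\ \sigma_c\le s}w_c(s,p),\qquad L_b(p):=V_b(\ell_b(p),p).\tag{10}$$
Here $c$ runs over the children of $b$.

**Lemma 5.2.**

(i) *If $c$ is a child of $b$ and $L_c(p)>0$, then $\xi\in\operatorname{int}Q_c$ and $(c,0)$ is present at $p$. In particular, $\sigma_c\le\ell_b(p)$.*

(ii) *The sum in (10) has at most one nonzero term of each generation.*

(iii) *If $k=k(b)\ge k_0$, then $L_b\le4a_k$ and $L_b$ is $2\eta_k$-Lipschitz.*

**Proof.** (i) If $L_c(p)>0$, then $\ell_{c'}(p)>0$ for $c'=c$ or for some descendant $c'$ of $c$. Hence $\xi\in\operatorname{int}Q_{c'}\subset\operatorname{int}Q_c$, and presence passes to the ancestors.

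(ii) By (i), the children of generation $l$ with $L_c(p)>0$ all have the same tile. Their numbers $\sigma_c$ are therefore distinct and congruent modulo $r_l$. At most one of them lies in $]s-r_l,s]$.

(iii) Assume the assertion for the children. If $k(c)=l$, then
$$0\le w_c\le8a_l,\qquad w_c\text{ is }8\eta_l\text{-Lipschitz in }s\text{ and }4\eta_l\text{-Lipschitz in }p.\tag{11}$$
By (i) and (ii),
$$L_b(p)=\ell_b(p)+\sum_{k<l\le K}\ \max_{k(c)=l}w_c(\ell_b(p),p).$$
By (9) and (11), $L_b\le3a_k+8\sum_{l>k}a_l\le4a_k$. Its Lipschitz constant is at most $\eta_k+\sum_{l>k}(4\eta_l+8\eta_l\eta_k)\le2\eta_k$. □

By Lemma 5.2(ii) and (11), $V_b(\cdot,p)$ is right-continuous and piecewise affine, with slopes in $[1/2,1]$. Its jump at $\sigma$ equals $\sum_{\sigma_c=\sigma}2L_c(p)$, where the left limit at $0$ is taken to be $0$.

Order the children of $b$ by increasing $\sigma_c$, then by increasing generation, and break the remaining ties arbitrarily. Denote this order by $\prec$, and put
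$$A_c(p):=\sigma_c+\sum_{c'\prec c}w_{c'}(\sigma_c,p).$$
The intervals $[A_c(p),A_c(p)+2L_c(p)]$ with $\sigma_c=\sigma$ are consecutive and fill the jump at $\sigma$.

Again by downward induction, define $\gamma_b(\cdot,p):[0,L_b(p)]\to\mathbb R^m$ by
$$\gamma_b(V_b(s,p),p):=\pi(b,s)\qquad(0\le s\le\ell_b(p))$$
and, for children with $\sigma_c\le\ell_b(p)$ and for $0\le u\le L_c(p)$, by
$$\gamma_b(A_c(p)+u,\,p)=\gamma_b(A_c(p)+2L_c(p)-u,\,p):=\gamma_c(u,p).$$
Inductively, $\gamma_c(0,p)=\pi(c,0)=\pi(b,\sigma_c)$. The finitely many pieces therefore agree at their endpoints, and $\gamma_b(\cdot,p)$ is $2$-Lipschitz.

Since $L_o\ge1$, we can set
$$F_K(u,p):=\gamma_o(u,p),\qquad(u,p)\in[0,1]\times\Pi.$$
The range of $F_K$ lies in a finite union of segments, and $F_K(0,p)=0$.

To compare different values of $p$, we keep track of where a site is visited. An *address* $\alpha$ is a site together with signs $\iota_1,\dots,\iota_M$, which distinguish the outward and return passages. We write $\pi(\alpha)$ for the value of its site. For any $p\in\Pi$, the *position* of $\alpha$ is $U(\alpha,p):=u_0$, where
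$$u_M:=V_{b_M}(s_M,p),\qquad u_{i-1}:=\begin{cases}A_{b_i}(p)+u_i&\text{if }\iota_i=+,\\A_{b_i}(p)+2L_{b_i}(p)-u_i&\text{if }\iota_i=-.\end{cases}\tag{12}$$

We say that $\alpha$ *fits* $p$ if $s_i\le\ell_{b_i}(p)$ for all $i$. This holds, in particular, if its site is present at $p$. If $\alpha$ fits $p$, then $u_i\in[0,L_{b_i}(p)]$ for all $i$, and
$$\gamma_o(U(\alpha,p),p)=\pi(\alpha).\tag{13}$$
Conversely, each $u\in[0,1]$ is the position of an address whose site is present at $p$. To find it, descend through children with $L_c(p)>0$ and use Lemma 5.2(i).

For fixed $s$, the terms of generation $l$ in any subsum of (10) add up to their maximum, which is $4\eta_l$-Lipschitz in $p$. Summing along the chain in (12) gives
$$\operatorname{Lip}U(\alpha,\cdot)\le4\sum_{l\ge k_0}\eta_l+\sum_{k\ge k_0}\Big(4\eta_k+4\sum_{l>k}\eta_l\Big)\le1.\tag{14}$$

**Lemma 5.3.** *$F_K$ is $7$-Lipschitz.*

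**Proof.** It suffices to show that $F_K$ is $5$-Lipschitz in $p$. Let $u=U(\alpha,p)$, where $\alpha$ fits $p$. Take $p'\in\Pi$ and put $\Delta:=\|p-p'\|$. We claim that some address $\alpha'$ fits $p'$ and satisfies
$$|U(\alpha',p')-U(\alpha,p')|\le\Delta,\qquad\|\pi(\alpha')-\pi(\alpha)\|\le\Delta.\tag{15}$$

If $\alpha$ fits $p'$, take $\alpha'=\alpha$. Otherwise, let $i\ge1$ be the first index with $s_i>\ell_{b_i}(p')$. Let $\alpha'$ consist of the site $(b_i,\ell_{b_i}(p'))$ and the signs $\iota_1,\dots,\iota_i$.

By Lemma 5.2(i), the functions $L$ and $\ell$ vanish at $p'$ for all children of $b_i$ attached beyond $\ell_{b_i}(p')$, and for all their descendants. Thus $V_{b_i}(\cdot,p')$ has no jumps beyond $\ell_{b_i}(p')$, and (12) for $\alpha$ at $p'$ gives
$$u_i=V_{b_i}(s_i,p')\pm s_{i+1}\pm\dots\pm s_M.$$
Both left-hand sides in (15) are therefore at most
$$s_i-\ell_{b_i}(p')+\sum_{j>i}s_j\le\sum_{j\ge i}\big(\ell_{b_j}(p)-\ell_{b_j}(p')\big)\le\Delta,$$
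where the last inequality uses (9). This proves the claim.

By (14) and (15), $|u-U(\alpha',p')|\le2\Delta$. Since $\gamma_o(\cdot,p')$ is $2$-Lipschitz, (13) gives $\|F_K(u,p')-F_K(u,p)\|\le4\Delta+\Delta$. □

### 5.3. Openness

**Lemma 5.4.** *Let $k\ge k_0$, $K\ge k+2m$ and $\delta:=2r_{k-1}$. Let $u\in[1/4,3/4]$, let $p=(\xi,t)\in\Pi$ with $t\le5/2$, and suppose that*
$$\|y-F_K(u,p)\|\le\delta a_{k+2m}.$$
*Then there is a point $(u',p')\in[0,1]\times\Pi$ such that*
$$\|(u',p')-(u,p)\|\le3\delta,\qquad\|y-F_K(u',p')\|\le a_{K+1}.$$

**Proof.** Write $u=U(\alpha,p)$, where the site of $\alpha$ is present at $p$. The symbols $b_i,s_i,\zeta_j,T_j,\beta,\lambda$ refer to this site. In particular, $\beta+\lambda\le t$.

*Step 1: cutting the chain.* We choose an index $\kappa$ as follows.

* Case A: the chain has a branch whose generation lies in $[k,k+m[$. Let $\kappa$ be one such generation.
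* Case B: it has none. Let $\kappa:=k$.

Let $b_i$ be the last branch of the chain with $k(b_i)<\kappa$. Let $\sigma$ be the largest element of $h_\kappa\mathbb Z\cap[0,s_i]$. In Case A we have $k(b_{i+1})=\kappa$, so $\sigma=s_i$.

Write
$$y-\pi(b_i,\sigma)=\sum_{l=\kappa}^{\kappa+m-1}z_le_l.$$
For these $l$, put $\mu_l:=s_i-\sigma$ if $d_{b_i}=\pm e_l$, and $\mu_l:=0$ otherwise. Since $l<k+2m$,
$$|z_l|\le T_l+\mu_l+\delta a_l.\tag{16}$$
In Case A, $\mu_l=0$. In Case B, $T_l=T_{l+m}\le3a_{l+m}$ and $\mu_l<h_\kappa\le a_l$. In both cases,
$$|z_l|\le\bar\beta a_l,\qquad\text{where }\bar\beta:=\max\{\beta+\delta,\ 3/2\}<3.\tag{17}$$

*Step 2: new digits.* For $j<\kappa$, let $\zeta'_j$ be the digits of the site $(b_i,\sigma)$. Put $R_l:=|z_l|$ for $\kappa\le l<\kappa+m$. For $j=\kappa,\dots,K$, define successively
$$\zeta'_j:=\max\big(h_{j+1}\mathbb Z\cap[0,R_j]\big),\qquad R_{j+m}:=R_j-\zeta'_j.$$
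Then $0\le R_{j+m}<h_{j+1}=a_{j+m}$. Put $\zeta'_j:=0$ for $j>K$. Let $T'_j,\beta',\lambda'$ be computed from the new digits.

We claim that $T'_j\le\bar\beta a_j$ for all $j\ge k_0$. For $\kappa\le j\le K$, this follows from $T'_j\le R_j$, (17) and the bound on the remainders. For $j<\kappa$, take $l\in[\kappa,\kappa+m[$ with $l\equiv j\pmod m$. If $j>k(b_i)$, then $T'_j=T'_l\le\bar\beta a_j$. If $j\le k(b_i)$, then (16) gives
$$T'_j\le(T_j-T_l-\mu_l)+|z_l|\le T_j+\delta a_j\le\bar\beta a_j.$$
This proves the claim.

In particular, $\zeta'_j\le3a_j$ and $\lambda'\le\lambda+3\sum_{j\ge\kappa}r_j\le\lambda+\delta$. Since $\lambda<1/2$ and $t\ge2$,
$$\beta'+\lambda'\le t':=t+2\delta\le3.\tag{18}$$

*Step 3: new branches.* The cube $D_{b_i}(\sigma)$ contains $\xi$ and has side at least $2r_{\kappa-1}$. By (8), it contains $\kappa$-tiles of all colors that lie within distance $2r_{\kappa-1}\le\delta$ of $\xi$. Choose among them the tile of a child $c_\kappa$ of $b_i$ attached at $\sigma$.

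For $j=\kappa,\dots,K-1$, apply (8) inside $D_{c_j}(\zeta'_j)$ to choose a child $c_{j+1}$ of $c_j$, of generation $j+1$, attached at $\zeta'_j$. Both signs are available at each choice, including the first. Give $c_j$ the sign of $z_l$, where $l\equiv j\pmod m$, or either sign if $z_l=0$.

Let $\xi'$ be the center of $Q_{c_K}$, and put $p':=(\xi',t')$. Then $\|p'-p\|\le2\delta$. The site $(c_K,\zeta'_K)$ has digits $\zeta'_j$, so it is present at $p'$ by (18). Up to signs and order, the coordinates of $y-\pi(c_K,\zeta'_K)$ are $R_{K+1},\dots,R_{K+m}$. Hence
$$\|y-\pi(c_K,\zeta'_K)\|\le a_{K+1}.\tag{19}$$
Let $\alpha'$ be an address of this site whose first $i$ signs are those of $\alpha$, and put $u':=U(\alpha',p')$.

*Step 4: comparing positions.* Let $\alpha_0$ be the address of $(b_i,\sigma)$ with the same $i$ signs. We show that
$$|U(\alpha,p)-U(\alpha_0,p)|\le10a_\kappa.\tag{20}$$
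Let $V^\circ(s)$ be obtained from $V_{b_i}(s,p)$ by deleting the terms of generation at least $\kappa$. The successor of $b_i$ in the chain of $\alpha$, if there is one, has generation at least $\kappa$. Since $\alpha$ fits $p$, the ordering of the children, Lemma 5.2(ii) and (11) show that the number $u_i$ in (12) satisfies
$$V^\circ(s_i)\le u_i\le V_{b_i}(s_i,p)\le V^\circ(s_i)+9a_\kappa.$$

The function $V^\circ$ has slopes in $[1/2,1]$ and jumps only at points of $h_\kappa\mathbb Z$. Thus it has no jumps in $]\sigma,s_i]$. Since $s_i-\sigma<h_\kappa\le a_\kappa$, we get
$$u_i\in[V^\circ(\sigma),\ V^\circ(\sigma)+10a_\kappa].$$
The corresponding number for $\alpha_0$ is $V_{b_i}(\sigma,p)$, which lies in the same interval. The remaining steps of (12) apply the same isometry of $\mathbb R$ to both numbers. This proves (20).

The same argument applies to $\alpha'$ at $p'$ and gives $|U(\alpha',p')-U(\alpha_0,p')|\le10a_\kappa$. By (14),
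$$|u'-u|\le20a_\kappa+2\delta\le3\delta.$$
Thus $u'\in[0,1]$, and (13) and (19) complete the proof. □

### 5.4. Proof of Theorem 5.1

It suffices to treat $n=m+2$, since further variables can be added on which $F$ does not depend. Extend each $F_K$ to $\mathbb R^{m+2}$ by composing it with the coordinatewise projection onto $[0,1]\times\Pi$. By Lemma 5.3 and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $7$-Lipschitz mapping $F$. Below, $K$ runs through this subsequence.

(i) Let $x\in[1/4,3/4]\times[0,1]^m\times[2,5/2]$, and let $\varepsilon:=\|v\|>0$ be small. Take the largest $k$ with $a_{k+2m}^2\ge\varepsilon$. Then $k\ge k_0$ and $\varepsilon<2r_{k-1}a_{k+2m}$. Lemma 5.4 therefore applies to $y:=F(x)+v$ for all large $K$. By compactness and uniform convergence, there is an $x'$ with
$$F(x')=F(x)+v,\qquad\|x'-x\|\le6r_{k-1}.$$

The choice of $k$ gives $a_{k+2m+1}<\sqrt\varepsilon$ and $k\le\sqrt{\log_{10}(1/\varepsilon)}$. Hence
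$$6r_{k-1}\le6\cdot10^{(k+2m+1)^2-(k-1)(k-2)}\sqrt\varepsilon\le\varphi_C(\varepsilon),$$
where $C$ depends only on $m$, because the exponent of $10$ is affine in $k$. Now translate an interior point of the above box, and its image, to the origin.

(ii) Suppose that $\operatorname{rank}DF(x)\ge2$. Choose linear mappings $A:\mathbb R^2\to\mathbb R^n$ and $B:\mathbb R^m\to\mathbb R^2$ with $B\,DF(x)A=\mathrm{id}$. Put
$$\Phi_K(z):=B\big(F_K(x+Az)-F(x)\big).$$
For some $\varepsilon>0$ and all large $K$, we have $\|\Phi_K(z)-z\|\le\varepsilon/2$ whenever $\|z\|\le\varepsilon$. If $\|y\|\le\varepsilon/2$, Brouwer's theorem applied to $z\mapsto y+z-\Phi_K(z)$ gives a solution of $\Phi_K(z)=y$. So the range of $\Phi_K$ has interior points. This is impossible, since it lies in a finite union of segments.

(iii) This follows from (i) and Proposition 3.2(ii) after increasing $C$. For each $q<1/2$, we have $\varphi_C(t)\le t^q$ for all small $t$.

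(iv) At a regular point $(x,F(x))$ of $\Omega_1$ and any point of $\Omega_2$, the common normals form the space $\{0\}\times\ker DF(x)^T$. By (ii), its dimension is at least $m-1$. Regular points are dense in $\Omega_1$, and the set of $(m-1)$-dimensional subspaces of $\mathbb R^m$ is compact. This gives the assertion about limiting cones. □

**Remark 5.5.** Up to a positive factor, the left-hand side of the necessary condition in [2, Theorem 4.19] is
$$\|x_1^*+x_2^*\|+\mu\sum_{i=1}^2d\big(x_i^*,N_{\Omega_i}(\omega_i)\big),\qquad\|x_1^*\|+\|x_2^*\|=1,$$
computed in the dual norm. For the sets in Theorem 5.1, this expression vanishes at every pair of regular points for suitable $x_1^*=-x_2^*$. With limiting or Clarke normals, it does so at every pair of points. No choice of $\mu$, or of the function replacing $\varphi'$, can restore the condition at any of these pairs.

## 6. Transversality of a mapping to a set

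Following Ioffe [6] and [2, Definition 5.1], a mapping $F:\mathbb R^n\to\mathbb R^m$ is *$\varphi$-transversal to $S\subset\mathbb R^m$* at a point if the pair $\{\operatorname{gph}F,\ \mathbb R^n\times S\}$ is $\varphi$-transversal there. The threshold already appears for $S=\{0\}$.

**Corollary 6.1.** *Let $m\ge2$. Let $\mathcal F$ be the class of Lipschitz mappings $F:\mathbb R^n\to\mathbb R^m$ with $F(0)=0$ and $\operatorname{rank}DF\le1$ almost everywhere.*

(i) *If $n\le m+1$, no member of $\mathcal F$ is $\varphi$-transversal to $\{0\}$ at $(0,0)$ for any $\varphi\in\mathcal C$.*

(ii) *If $n\ge m+2$, some member of $\mathcal F$ is transversal to $\{0\}$ at $(0,0)$ of every order $q<1/2$, and none is of any order $q>1/2$.*

*The same statements hold with openness near $0$ in place of transversality.*

**Proof.** For this pair of sets, $\nu=m-\operatorname{rank}DF$. Apply Theorems 4.3 and 5.1. For openness, apply Propositions 4.1 and 4.2 and Theorem 5.1. □

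**Remark 6.2.** Two cases are not settled here. The first consists of the gauges between (2) and (3), including the order $q=1/2$. The second concerns $m\ge3$ and $1/2<q<1$. There Theorem 4.3 gives $\nu\le m-2$ at some pairs, but we do not know whether $\nu=0$ must occur.
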